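# Reductions Between K-out-of-N Oblivious Transfers of Long Strings: Optimality and Rate Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when $K$-out-of-$N$ oblivious transfer (OT) can be built from $J$-out-of-$M$ OT without loss of rate. The parties are honest but curious, the calls go from the server to the client, and the strings are long, meaning that the number of calls is negligible compared with the file length. The cost, in string bits per file bit, is known to be at least $\max\big(\frac KJ,\frac{N-K}{M-J}\big)$. We prove that this bound is attained if and only if an integer lies between $\frac JK$ and $\frac{M-J}{N-K}$, endpoints included. We deduce all the parameters for which such a reduction achieves the OT capacity of a binary erasure channel. From 1-out-of-2 OT, the cost of $K$-out-of-$2K$ OT lies between $\frac32K-\sqrt{K/\pi}$ and $\frac{20}{11}K$, whereas the known bounds and simple schemes give $K$ and $2K-1$. Finally, the best reduction of $K$-out-of-$2K$ OT to $J$-out-of-$2J$ OT loses a fraction $(1+o(1))/\sqrt{\pi J}$ of the capacity as $J$ and $K/J$ tend to infinity.

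## I. Introduction

A $K$-out-of-$N$ OT protocol gives a client $K$ of a server's $N$ files. It hides the other files from the client and the selection from the server. Shekofteh and Chou [1] showed that its capacity over a binary erasure channel (BEC) with erasure probability $\epsilon$ is
$$C^{\binom NK}=\min\Big(\frac{K\epsilon}{N-K},\,1-\epsilon\Big).\tag{1}$$
They also raised the problem of reaching this capacity by repeated use of a smaller OT, and gave a sufficient condition for $K=1$.

Formula (1) depends only on the ratio $K/N$. For instance, the BEC supplies 1-out-of-2 OT and 50-out-of-100 OT at the same rate. Can each then replace the other at no loss? More generally, which OTs are optimal building blocks for which others?

We answer these questions for honest-but-curious parties and long strings. Our contributions are: $(i)$ a necessary and sufficient condition on $(J,M,K,N,\epsilon)$ for a reduction to $J$-out-of-$M$ OT to achieve (1); $(ii)$ lower and upper bounds on the cost of $K$-out-of-$2K$ OT from 1-out-of-2 OT, both with improved leading constants; and $(iii)$ the leading term of the rate loss for reductions to $J$-out-of-$2J$ OT when $1\ll J\ll K$. Each direction has its own difficulty.

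- **Achievability bounds.** Simple schemes spend each transferred string on one file. We let one string protect different secrets against different clients. Security then reduces to one bipartite matching condition for each demand.
- **Converse bounds.** The equivocation and mutual information bounds treat $K$-out-of-$2K$ OT like $K$ copies of 1-out-of-2 OT. To separate the two, we place the clients for all demands on one probability space. We then exchange strings and files among them by repeated use of submodularity.

The closest earlier results are the following. For $K=J=1$, the constructions of Brassard, Crépeau and Robert [2] and of Dodis and Micali [3] use $\lceil\frac{N-1}{M-1}\rceil$ calls. On this basis, [1, Theorem 2] achieves (1) when $\epsilon\le\frac{M-1}M$ and $M-1$ divides $N-1$. We show that, for $M<N$, the first condition is necessary and the second can be dropped.

The lower bound $\max\big(\frac KJ,\frac{N-K}{M-J}\big)$ comes from the monotones of Wolf and Wullschleger [4], which extend [3]. Statistical versions appear in [5], and a generalization of the monotones appears in [6]. A third monotone in [4] bounds the number of calls but not their total length. We know of no earlier bound on the total length above this maximum.

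For general $K$, secret sharing gives a reduction with $N$ calls to 1-out-of-2 OT [7]. One call is easily saved: for $z<N$, offer either file $z$ or a share of file $N$, with threshold $N-K$. This cost $N-1$ is optimal for $K\in\{1,N-1\}$. We show that it is optimal for no other $K$.

Our proofs borrow generic matrices for matchings [8], ramp schemes [9], the polymatroid method from secret sharing [10], the shifting of set families [11], and the Friedgut–Kalai–Naor theorem [12].

Section II defines the model and Section III gives the results. Sections IV and V prove the characterization, and Section VI concludes. The appendices prove the quantitative bounds.

## II. Problem Statement

Fix $1\le J<M$ and $1\le K<N$. Let $[N]\triangleq\{1,\dots,N\}$, let $\mathfrak Z$ be the set of $K$-subsets of $[N]$, and write $S^c\triangleq[N]\setminus S$.

**Definition 1.** An $(m,n,k)$ reduction of $K$-out-of-$N$ OT to $J$-out-of-$M$ OT uses the following independent, finite random variables:

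- uniform files $F_1,\dots,F_N\in\{0,1\}^k$ and local randomness $R_1$, held by the server;
- a uniform demand $\mathcal Z\in\mathfrak Z$ and local randomness $R_0$, held by the client.

The parties make $m$ calls, with prescribed string lengths $\ell_1,\dots,\ell_m$ that sum to $n$. In call $t$, the server puts an $\ell_t$-bit string in each of $M$ slots. The client chooses $J$ slots and receives their strings, and the server receives nothing. The parties may exchange public messages before, between and after the calls. Every input and message is a function of its sender's current view.

Let $U$ be the public transcript, and let $Y$ be the list of the client's choices and received strings. The final views are $V_1\triangleq(F_{[N]},R_1,U)$ and $V_0\triangleq(\mathcal Z,R_0,U,Y)$. The client computes an estimate $\widehat F_{\mathcal Z}$ from $V_0$.

**Definition 2.** The cost $\kappa$ is the infimum of $\lim n/k$ over all sequences of reductions with $k\to\infty$, $m/k\to0$, and
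$$\mathbb P[\widehat F_{\mathcal Z}\ne F_{\mathcal Z}]\to0,\qquad I(\mathcal Z;V_1)\to0,\qquad I(F_{\mathcal Z^c};V_0)\to0.\tag{2}$$

The condition $m/k\to0$ is the long-string assumption. It holds whenever the number of calls is fixed, as in [1, Theorem 2]. All results below refer to this model.

We count channel uses as in [1]. If the calls are served by a capacity-achieving protocol, they take asymptotically $Jn/C^{\binom MJ}$ uses of the BEC. The best rate of a reduction is therefore
$$R_{\rm red}\triangleq\frac{K}{J\kappa}\,C^{\binom MJ}.\tag{3}$$

## III. Main Results

### A. Optimal reductions

**Theorem 1.** The cost satisfies:

(a) $\kappa\ge\frac{N-K}{M-J}$, with equality if and only if $K\big\lceil\frac{M-J}{N-K}\big\rceil\le J$;

(b) $\kappa\ge\frac KJ$, with equality if and only if $(N-K)\big\lceil\frac JK\big\rceil\le M-J$.

Hence $\kappa=\max\big(\frac KJ,\frac{N-K}{M-J}\big)$ if and only if the closed interval with endpoints $\frac JK$ and $\frac{M-J}{N-K}$ contains an integer. In that case, $\kappa$ is attained with perfect security and a fixed number of calls.

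*Proof.* Section IV proves achievability and Section V proves the converse. ∎

**Corollary 1.** For $0<\epsilon<1$, we have $R_{\rm red}=C^{\binom NK}$ if and only if at least one of the following holds:

- $\epsilon\le\frac{M-J}M$ and $K\big\lceil\frac{M-J}{N-K}\big\rceil\le J$;
- $\epsilon\ge\frac{M-J}M$ and $(N-K)\big\lceil\frac JK\big\rceil\le M-J$.

*Proof.* By (1) and (3), the equality reads
$$\max\Big(\frac{\kappa(M-J)}{\epsilon},\frac{\kappa J}{1-\epsilon}\Big)=\max\Big(\frac{N-K}{\epsilon},\frac{K}{1-\epsilon}\Big).$$
By Theorem 1, each term on the left is at least its counterpart on the right. So equality holds exactly when a largest term on the left equals its counterpart. The first term is largest when $\epsilon\le\frac{M-J}M$, and the second when $\epsilon\ge\frac{M-J}M$. ∎

**Example 1.** For $K=J=1$ and $M<N$, an optimal reduction exists exactly when $\epsilon\le\frac{M-1}M$. For $N=20$ and $\epsilon=0.9$, no $M$ meets the condition of [1, Theorem 2], but every $M\in\{10,\dots,19\}$ is optimal.

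**Example 2.** If $J/M=K/N$, the two OTs have the same capacity, yet an optimal reduction exists exactly when $K$ divides $J$. Thus 2-out-of-4 OT can be built without loss from 4-out-of-8 OT, but not from 1-out-of-2 or 5-out-of-10 OT.

### B. Reductions to 1-out-of-2 OT

**Theorem 2.** Let $(J,M)=(1,2)$ and $2\le K\le N-2$. Then
$$\max(K,N-K)<\kappa<N-1.$$
If moreover $N=2K$, then
$$\frac32K-\sqrt{\frac K\pi}\;\le\;\kappa\;\le\;\frac{20K^2-30K+6}{11K-13}\;<\;\frac{20}{11}K.\tag{4}$$

*Proof.* The first inequality follows from Theorem 1. The upper bounds are proved in Appendix A, and the lower bound in (4) in Appendix B. ∎

**Example 3.** For 2-out-of-4 OT, $\kappa\le26/9<3$. For $K$-out-of-$2K$ OT with $K$ large, and for every $\epsilon\in(0,1)$, the best reduction attains between $11/20$ and $2/3+o(1)$ of the capacity.

### C. Rate loss with a large primitive

Define $\beta_j\triangleq\binom{2j}j4^{-j}$. This sequence decreases, is at most $1/\sqrt{\pi j}$, and is asymptotic to $1/\sqrt{\pi j}$. A binomial variable $B$ with parameters $(2j,\frac12)$ satisfies $\mathbb E|B-j|=j\beta_j$.

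**Theorem 3.** Let $M=2J$ and $N=2K$, and let $\eta\triangleq K/(J\kappa)$, which equals $R_{\rm red}/C^{\binom NK}$ for every $\epsilon\in(0,1)$. Then $1-\eta\le\beta_J$ for all $J$ and $K$. As $J\to\infty$, uniformly in $K\ge J$,
$$1-\eta\ge(1-o(1))\beta_J-\beta_K.$$
In particular, if $J\to\infty$ and $K/J\to\infty$, then
$$\frac{R_{\rm red}}{C^{\binom NK}}=1-\frac{1+o(1)}{\sqrt{\pi J}}.$$

*Proof.* The proof is in Appendix C. ∎

## IV. Achievability of Theorem 1

In all our schemes, strings are elements of $\mathbb F_{2^\ell}$ with $\ell\to\infty$, and the number of calls is fixed. The client sends no public message, so its privacy is perfect.

### A. Conversion of keys

A *pattern* is a subset $\mathcal P\subseteq\mathfrak Z$. A *stock* is a list of field elements $X_e$, called keys, that are held by the server and have patterns $\mathcal P_e$. Key $e$ is *known* to $S$ if $S\in\mathcal P_e$, and *unknown* to $S$ otherwise. We require that a client with demand $S$ can compute its known keys, and that its unknown keys are jointly uniform and independent of its view.

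A *rule* is a map $c$ from $\mathfrak Z$ to the $J$-subsets of $[M]$. Suppose that the server fills a call with fresh uniform strings and the client chooses $c(\mathcal Z)$. Then slot $i$ gives a key with pattern $\{S:i\in c(S)\}$.

Write $\langle z\rangle\triangleq\{S:z\in S\}$. A stock with equally many keys of each pattern $\langle z\rangle$ gives a perfectly secure OT: the server publishes each $F_z$ masked by the keys of pattern $\langle z\rangle$.

**Lemma 1.** For large $\ell$, a stock with patterns $(\mathcal P_e)$ can be converted without further calls into a stock with patterns $(\mathcal Q_a)$, under either of the following conditions.

- **AND step.** For every $S$, there is an injection $a\mapsto e$ from the new keys unknown to $S$ to the old keys unknown to $S$, with $\mathcal Q_a\subseteq\mathcal P_e$.
- **OR step.** For every $S$, there is an injection $a\mapsto e$ from the new keys known to $S$ to the old keys known to $S$, with $\mathcal P_e\subseteq\mathcal Q_a$.

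*Proof.* Let $g_{ae}$ be an indeterminate when the relevant inclusion holds, and zero otherwise. For each $S$, the injection selects a square submatrix whose determinant is a nonzero polynomial [8]. Over a large field, we can fix values for which none of these determinants vanishes.

For the AND step, set $X'_a\triangleq\sum_eg_{ae}X_e$. A new key known to $S$ involves only old keys known to $S$. Given the client's view, the unknown new keys are a surjective affine function of the unknown old keys, so they are uniform.

For the OR step, the server draws fresh uniform keys $X'_a$ and publishes $X_e+\sum_ag_{ae}X'_a$ for each $e$. When $e$ is known to $S$, the message involves only new keys known to $S$. These messages determine all such keys, because the system has full column rank. The other messages are masked by independent uniform strings and reveal nothing. ∎

The injection may depend on $S$, which is how one key serves several files. A step may also be applied to part of a stock, by matching the other keys to themselves.

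We describe a stock by a rational weight on each pattern, and clear denominators at the end. A stock is *symmetric* if its weights are invariant under permutations of the files.

**Lemma 2.** Suppose that both stocks are symmetric, and fix $S$. Group the new patterns that must be matched into orbits under the stabilizer of $S$. The injection in Lemma 1 exists if the weight of the eligible old keys can be divided among these orbits so that:

- each old key goes only to orbits containing a pattern with which it may be matched;
- each orbit receives at least its own weight.

*Proof.* Send each portion to an admissible pattern in its orbit, and average this assignment over the stabilizer. The result is a fractional matching that covers the new keys. Hall's theorem then gives the injection. ∎

### B. Coding scheme

For each part, we define one rule $c$. We then make equally many calls with each rule $S\mapsto c(\pi^{-1}S)$, where $\pi$ ranges over the permutations of $[N]$. The resulting stock is symmetric. Give the calls total weight $n$, and each target pattern $\langle z\rangle$ weight $k$.

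*Part (a).* Let $t\triangleq\lceil\frac{M-J}{N-K}\rceil$ and assume $Kt\le J$. Then $M-J+Kt\le\min(M,Nt)$. So we can label $M-J+Kt$ slots with files, using each file at most $t$ times. The client chooses the $J-Kt$ unlabelled slots and all slots with labels in $S$, of which there are at most $Kt$. It completes its choice to $J$ slots arbitrarily.

Each of the $M-J$ unchosen slots has a label $z\notin S$ and a pattern containing $\langle z\rangle$. The patterns $\langle z\rangle$ with $z\notin S$ form one orbit, of weight $(N-K)k$. By Lemma 2, an AND step applies when $(M-J)n=(N-K)k$.

*Part (b).* Let $t\triangleq\lceil J/K\rceil$ and assume $(N-K)t\le M-J$. Then $J+(N-K)t\le\min(M,Nt)$. Label that many slots, using each file at most $t$ times. At least $J$ slots have labels in $S$, and the client chooses $J$ of them.

Each chosen slot has a label $z\in S$ and a pattern contained in $\langle z\rangle$. By Lemma 2, an OR step applies when $Jn=Kk$. ∎

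## V. Converse of Theorem 1

### A. Coupling of the clients

From now on, a *slot* is a pair $e=(c,i)$, where $c$ is a rule and $i\in[M]$. Let $\mathcal E$ be the set of slots, and let $\mathcal W_S\triangleq\{(c,i):i\in c(S)\}$. For weights $\lambda_c\ge0$ and $P\subseteq\mathcal E$, let $\lambda(P)\triangleq\sum_{(c,i)\in P}\lambda_c$. For a set function $f$, write $f(P|Q)\triangleq f(P\cup Q)-f(Q)$.

**Lemma 3.** There are weights $\lambda_c\ge0$ with $\sum_c\lambda_c=\kappa$, and a nondecreasing submodular function $f$ on the subsets of $\mathcal E\sqcup[N]$ with $f(\emptyset)=0$, such that
$$f(P|Q)\le\lambda(P\setminus Q)\qquad\text{for all }P\subseteq\mathcal E\text{ and all }Q,\tag{5}$$
$$f(T|\mathcal W_S)=|T\setminus S|,\qquad f(T)=|T|\qquad\text{for all }T\subseteq[N],\ S\in\mathfrak Z.\tag{6}$$

*Proof.* Take a sequence of reductions as in Definition 2. Given $\mathcal Z=S$, the joint law of all variables is a function of $(F_{[N]},R_1,U,Y)$ times a function of $(R_0,U,Y)$. Indeed, each party's inputs and messages are checked against $(U,Y)$ using only its own private variables. So the files and $R_0$ are independent given $(U,Y,\mathcal Z)$. By (2) and Fano's inequality,
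$$H(F_S|U,Y,\mathcal Z=S)=o(k),\qquad H(F_{S^c}|U,Y,\mathcal Z=S)=(N-K)k-o(k).\tag{7}$$

Draw $V_1$ from its marginal law. This fixes all the strings in the calls. For each $S$, draw a list $\Gamma_S$ of $m$ choices from the conditional law of the client's choices given $V_1$ and $\mathcal Z=S$, arbitrarily where this law is undefined. Let $Y_S$ consist of $\Gamma_S$ and the strings it selects, and let $\Gamma\triangleq(\Gamma_S)_{S\in\mathfrak Z}$. For $T\in\{S,S^c\}$, we have
$$H(F_T|U,Y_S,\Gamma)\overset{(a)}=H(F_T|U,Y_S)+o(k)\overset{(b)}=H(F_T|U,Y,\mathcal Z=S)+o(k).$$
Here $(a)$ holds because $H(\Gamma)\le mM\binom NK=o(k)$. For $(b)$, Pinsker's inequality and (2) show that $(V_1,Y_S)$ is within variation distance $\delta=o(1)$ of $(V_1,Y)$ given $\mathcal Z=S$. Such a change alters a conditional entropy of $F_T$ by at most $\delta Nk+1$ [5, Lemma 1].

By (7), the nonnegative quantities
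$$H(F_S|U,Y_S,\Gamma=\gamma),\qquad (N-K)k-H(F_{S^c}|U,Y_S,\Gamma=\gamma),\qquad S\in\mathfrak Z,$$
have a sum whose mean over $\gamma$ is $o(k)$. Fix a value $\gamma$ for which the sum is at most its mean. This value assigns a rule to each call.

Let $k\lambda_c$ be the total length of the calls with rule $c$. Associate with slot $(c,i)$ the $i$-th strings of all these calls, and with $z\in[N]$ the file $F_z$. Define $f(\cdot)\triangleq H(\cdot|U,\Gamma=\gamma)/k$. This function is nondecreasing and submodular, and it satisfies (5) and $f(\{z\})\le1$.

The pairs $(\lambda,f)$ are bounded and lie in a fixed finite-dimensional space. Pass to a limit point, and then to a limit point as $\lim n/k$ tends to $\kappa$. In the limit, $f(S|\mathcal W_S)=0$ and $f(S^c|\mathcal W_S)=N-K$. With $f(\{z\})\le1$, this gives the first identity in (6). Choosing $S\not\ni z$ in that identity and using submodularity gives $f(\{z\}|[N]\setminus\{z\})\ge1$, which implies the second. ∎

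We say that $Q$ *determines* $P$ if $f(P|Q)=0$. Since $\mathcal W_S$ determines $S$, for all $S,S'\in\mathfrak Z$ we have
$$|S\setminus S'|=f(S|\mathcal W_{S'})\le f(\mathcal W_S|\mathcal W_{S'})\le\lambda(\mathcal W_S\setminus\mathcal W_{S'}).\tag{8}$$

### B. Bound from the unchosen strings

For every $T\in\mathfrak Z$,
$$N-K\overset{(a)}=f([N]|\mathcal W_T)\overset{(b)}\le f(\mathcal E|\mathcal W_T)\overset{(c)}\le\lambda(\mathcal E\setminus\mathcal W_T)=(M-J)\kappa,$$
where $(a)$ is (6), $(b)$ holds because $\mathcal E$ determines every file, and $(c)$ is (5).

Suppose that $(M-J)\kappa=N-K$. Then (5) forces $f(P)=f(\mathcal W_T)+\lambda(P\setminus\mathcal W_T)$ whenever $\mathcal W_T\subseteq P\subseteq\mathcal E$. If two such sets $P$ and $Q$ determine $z$, then so does $P\cap Q$, because submodularity gives
$$f((P\cap Q)\cup\{z\})\le f(P)+f(Q)-f(P\cup Q)=f(P\cap Q).$$
Hence $\mathcal W_T\cup\mathcal D_z$ determines $z$, where $\mathcal D_z\triangleq\bigcap_{S\ni z}\mathcal W_S$. With $\mathcal D\triangleq\bigcup_z\mathcal D_z$, it follows that $N-K\le\lambda(\mathcal D\setminus\mathcal W_T)$. Thus, for every $T$, each slot of positive weight outside $\mathcal W_T$ belongs to $\mathcal D$.

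Fix a rule $c$ with $\lambda_c>0$. Label each of its slots in $\mathcal D$ with one file $z$ such that the slot lies in $\mathcal D_z$. Let $T$ consist of $K$ most frequently used labels. The $M-J$ slots outside $c(T)$ are all labelled. Their labels lie outside $T$, since $\mathcal D_z\subseteq\mathcal W_T$ for $z\in T$.

Some label outside $T$ is therefore used at least $t\triangleq\lceil\frac{M-J}{N-K}\rceil$ times, and so is every label in $T$. The slots with labels in $T$ lie in $c(T)$, so $Kt\le J$. This proves part (a).

### C. Bound from the chosen strings

For every $S\in\mathfrak Z$, (5) and (6) give
$$K=f(S)\le f(\mathcal W_S\cup S)=f(\mathcal W_S)\le\lambda(\mathcal W_S)=J\kappa.$$

Suppose that $J\kappa=K$. Then $S$ determines $\mathcal W_S$, and $f(\{e\})=\lambda_c$ for each $e=(c,i)\in\mathcal W_S$. By (6), $f$ is modular on sets of files. As in Section V-B, the sets of files that determine $e$ are therefore closed under intersection. So a slot $e$ that is ever chosen is determined by $\bigcap_{S:\,e\in\mathcal W_S}S$. This intersection is nonempty if $\lambda_c>0$.

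Fix a rule $c$ with $\lambda_c>0$, and label each slot that it ever chooses with a file from that intersection. Let $S$ consist of $K$ least frequently used labels. The $J$ slots of $c(S)$ have labels in $S$, so one label in $S$ is used at least $t\triangleq\lceil J/K\rceil$ times. Every label outside $S$ is then used at least $t$ times, on slots outside $c(S)$. Hence $(N-K)t\le M-J$, which proves part (b). ∎

## VI. Concluding Remarks

For honest-but-curious parties and long strings, we found all the parameters for which a reduction between two OTs achieves the BEC capacity. OTs with equal capacities are in general not interchangeable. For $K$-out-of-$2K$ OT built from $J$-out-of-$2J$ OT with $1\ll J\ll K$, we also found the leading term of the loss.

Two questions remain open. We did not determine the leading constant in (4), which lies between $3/2$ and $20/11$. Our converses also use $m=o(k)$ to discard the entropy of the client's choices, so they do not cover reductions that make $\Theta(k)$ calls to bit OT.

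## Appendix A: Achievability of Theorem 2

Let $L\triangleq N-K$. Write $\langle\bar b\rangle\triangleq\{S:b\notin S\}$ and $\langle a\bar b\rangle\triangleq\langle a\rangle\cap\langle\bar b\rangle$. The two slots of a call have complementary patterns. We use two kinds of call:

- a *direct* call, with patterns $\langle b\rangle$ and $\langle\bar b\rangle$;
- an *auxiliary* call, with patterns $\mathcal A\triangleq\langle a\bar b\rangle\cup\langle a'\bar b'\rangle$ and $\mathfrak Z\setminus\mathcal A$, where $a,b,a',b'$ are distinct.

The keys $\langle b\rangle$ already have the desired form. The auxiliary calls let us reuse the keys $\langle\bar b\rangle$. Below, each weight is a total, spread uniformly over all choices of the indices. Define
$$\alpha_K\triangleq1+\frac{K(K-1)}{(N-2)(N-3)},\qquad x_K\triangleq\alpha_K-\frac{K-1}{N-1},$$
and define $\alpha_L$ and $x_L$ in the same way.

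**Lemma 4.** Weight $1$ of keys $\mathcal A$ and weight $x_K$ of keys $\langle\bar b\rangle$ can be converted into weight $\alpha_KL/(N-1)$ of keys $\langle a\rangle$. Likewise, weight $1$ of keys $\mathfrak Z\setminus\mathcal A$ and weight $x_L$ of keys $\langle\bar b\rangle$ give weight $\alpha_LK/(N-1)$ of keys $\langle a\rangle$.

*Proof.* Fix $S$. For a binary word $w$, let $p_w$ be the probability that a uniform tuple of distinct files has membership vector $w$ in $S$. Then
$$p_{01}=p_{10}=\frac{KL}{N(N-1)},\qquad p_{11}=\frac{K(K-1)}{N(N-1)},\qquad p_{00}+p_{1010}=\alpha_Kp_{00}.$$

We first obtain weight $\alpha_K$ of keys $\langle a\bar b\rangle$ by an AND step. Those unknown to $S$ form three orbits, $w\in\{00,01,11\}$, according to the membership vector of $(a,b)$. Orbit $w$ has weight $\alpha_Kp_w$. The unknown keys $\mathcal A$ have weight
$$1-2p_{10}+p_{1010}=p_{00}+p_{11}+p_{1010}.$$
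We divide the unknown old keys as follows.

- The keys $\mathcal A$ with $b,b'\in S$ are all unknown and have weight $p_{11}$. Give each to the orbit of its pair $(a,b)$. Orbit $w\in\{01,11\}$ receives at most $p_w$, which is less than it needs.
- Every other unknown key $\mathcal A$ has a pair with membership vector $00$. These keys have weight $p_{00}+p_{1010}$, which is exactly what orbit $00$ needs.
- Orbits $01$ and $11$ together still need $\alpha_KK/N-p_{11}=x_KK/N$. This is the weight of the unknown keys $\langle\bar b\rangle$, each of which can serve either orbit.

Lemma 2 therefore applies. Next, the keys $\langle a\bar b\rangle$ known to $S$ have weight $\alpha_Kp_{10}$, and $\langle a\bar b\rangle\subseteq\langle a\rangle$. An OR step gives keys $\langle a\rangle$ of total weight $\alpha_Kp_{10}N/K=\alpha_KL/(N-1)$.

For the second claim, apply the first to $L$-out-of-$N$ OT, and replace each pattern $\mathcal P$ by $\{S\in\mathfrak Z:S^c\notin\mathcal P\}$. This map reverses inclusions and exchanges known with unknown keys. It therefore exchanges the two conditions of Lemma 1. It preserves $\langle a\rangle$ and $\langle\bar b\rangle$, and sends $\mathcal A$ to the complement of $\langle b\bar a\rangle\cup\langle b'\bar a'\rangle$. ∎

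Make auxiliary calls of weight $1$ and direct calls of weight $x_K+x_L$. By Lemma 4, we obtain a reduction with
$$n=1+x_K+x_L=2+\frac1{N-1}+\frac{N(N-1)-2KL}{(N-2)(N-3)},$$
$$Nk=x_K+x_L+\frac{\alpha_KL+\alpha_LK}{N-1}=n+\frac{KL+N-3}{(N-1)(N-3)}.$$
It follows that
$$(N-1)k-n=\frac{(K-1)(L-1)}{(N-2)(N-3)}-\frac1{N-1}>0,$$
where the inequality holds because $(K-1)(L-1)\ge N-3$. Thus $\kappa<N-1$. For $L=K$, the same formulas give $n/k=(20K^2-30K+6)/(11K-13)$. ∎

## Appendix B: Converse of Theorem 2

Let $N=2K$, and let $\mu$ be the uniform measure on all subsets $v\subseteq[N]$. Write $v-z\triangleq v\setminus\{z\}$. For a family $\mathcal C$ of such subsets, the *$z$-shift* replaces $v\in\mathcal C$ by $v-z$ whenever $v-z\notin\mathcal C$. Let $\mathcal C^\downarrow$ be the result of applying the shifts $z=1,\dots,N$ in order. We need four properties.

1. There is a bijection $\pi:\mathcal C\to\mathcal C^\downarrow$ with $\pi(v)\subseteq v$.
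2. We have $\mu(\mathcal C^\downarrow\setminus\mathcal B^\downarrow)\le\mu(\mathcal C\setminus\mathcal B)$. Indeed, shifts preserve measure and inclusion, so $(\mathcal C\cap\mathcal B)^\downarrow\subseteq\mathcal C^\downarrow\cap\mathcal B^\downarrow$.
3. The families $\{v:z\in v\}$ and $\{v:z\notin v\}$ are both sent to $\{v:z\notin v\}$.
4. The complementary family $\overline{\mathcal C}$ satisfies $(\overline{\mathcal C})^\downarrow=\{v:v^c\notin\mathcal C^\downarrow\}$. Indeed, the $z$-shift of $\overline{\mathcal C}$ is the complement of the $z$-shift of $\mathcal C$, reflected in coordinate $z$. This reflection commutes with the other shifts.

For each $v$, choose a demand $S(v)\in\mathfrak Z$ that contains $v$ or is contained in $v$, in such a way that $S(v^c)=S(v)^c$. For a slot $e$, let $\mathcal C_e\triangleq\{v:e\in\mathcal W_{S(v)}\}$.

**Lemma 5.** For any $(J,M)$, the weights of Lemma 3 satisfy
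$$\sum_c\lambda_c\sum_{i=1}^M\mu\big(\mathcal C_{c,i}\setminus\mathcal C_{c,i}^\downarrow\big)\ge K(1-\beta_K).$$

*Proof.* Start from the sets $P_v\triangleq\mathcal W_{S(v)}\cup v$. For $z=1,\dots,N$ in turn, and for every $v\ni z$, replace the pair $(P_{v-z},P_v)$ by its union and its intersection, in that order. By submodularity, $\sum_vf(P_v)$ does not increase.

For each slot or file, this operation applies the $z$-shift to the family of those $v$ for which $P_v$ contains it. By Property 3, the final sets are $\mathcal W'_v\cup v^c$, where $\mathcal W'_v\triangleq\{e:v\in\mathcal C_e^\downarrow\}$. With $S=S(v)$, we have
$$\begin{aligned}\mathbb E\big[f(\mathcal W_S)+|v\setminus S|\big]&\overset{(a)}\ge\mathbb Ef(\mathcal W'_v\cup v^c)\\&\overset{(b)}\ge\mathbb E\big[f(\mathcal W_S\cup v^c)-\lambda(\mathcal W_S\setminus\mathcal W'_v)\big]\\&\overset{(c)}=\mathbb E\big[f(\mathcal W_S)+|v^c\setminus S|-\lambda(\mathcal W_S\setminus\mathcal W'_v)\big],\end{aligned}$$
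where $(a)$ uses (6) and the replacements above, $(b)$ uses (5) and monotonicity, and $(c)$ uses (6). Finally, $|v^c\setminus S|-|v\setminus S|=K-2(|v|-K)^+$, whose mean is $K(1-\beta_K)$. ∎

Now let $(J,M)=(1,2)$. The two slots of a rule $c$ have families $\mathcal C$ and $\overline{\mathcal C}$. Let $\omega_c\triangleq\mu\{v\notin\mathcal C,\ v^c\in\mathcal C\}$. By Property 4 and the change of variable $v\mapsto v^c$,
$$\mu(\mathcal C\setminus\mathcal C^\downarrow)+\mu\big(\overline{\mathcal C}\setminus(\overline{\mathcal C})^\downarrow\big)=\mu\{v\in\mathcal C,\ v\notin\mathcal C^\downarrow\}+\mu\{v^c\notin\mathcal C,\ v\in\mathcal C^\downarrow\}\le1-\omega_c,$$
because these two events and the event defining $\omega_c$ are pairwise disjoint.

Averaging (8) over the pairs $(S(v),S(v^c))$ gives $2\sum_c\lambda_c\omega_c\ge K$. Together with Lemma 5, this yields
$$\kappa\ge K(1-\beta_K)+\sum_c\lambda_c\omega_c\ge\frac32K-\sqrt{\frac K\pi}.\qquad∎$$

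## Appendix C: Proof of Theorem 3

### A. Achievability

For each tuple $(z_1,\dots,z_{2J})\in[N]^{2J}$, make one call with uniform strings, in which slot $i$ has label $z_i$. The client chooses $J$ slots. It takes slots with labels in $S$ first, and breaks ties by index.

For a uniform tuple, the number of slots with labels in $S$ is binomial with parameters $(2J,\frac12)$. By symmetry, the number of keys labelled $z$ that the client knows is
$$a\triangleq N^{2J}\frac JK\Big(1-\frac{\beta_J}2\Big)\ \text{ if }z\in S,\qquad b\triangleq N^{2J}\frac JK\cdot\frac{\beta_J}2\ \text{ if }z\notin S.$$

The server encodes each file with an independent ramp scheme [9]. It takes a polynomial of degree less than $a$, whose $b$ lowest coefficients are uniform and whose other $a-b$ coefficients form $F_z$. It publishes evaluations at distinct points, each masked by one key labelled $z$.

Any $a$ evaluations determine $F_z$, and any $b$ evaluations are independent of it. So the scheme is perfectly secure, and $\kappa\le N^{2J}/(a-b)$. That is, $\eta\ge1-\beta_J$.

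### B. Converse

Let $K\ge J$. Then $1-\beta_J\le\eta\le1$ and $\beta_K\le\beta_J\le J^{-1/2}$. All constants below are absolute. Draw a rule $c$ with probability $\lambda_c/\kappa$, and write $\mathcal C_i\triangleq\mathcal C_{c,i}$ and $d_i\triangleq\mu(\mathcal C_i\cap\mathcal C_i^\downarrow)$. Since $\sum_i\mathbb 1_{\mathcal C_i}\equiv J$, Lemma 5 gives
$$\mathbb E_c\sum_{i=1}^{2J}d_i\le J(1-\eta+\beta_K)=O(\sqrt J).\tag{9}$$
It suffices to show that the left side is at least $(1-o(1))J\beta_J$.

*Step 1: most slots follow a single file.* Let $g_i\triangleq2\cdot\mathbb 1_{\mathcal C_i}-1$, and let $\xi_i\triangleq\sum_{|T|\ne1}\widehat g_i(T)^2$ be its Fourier weight outside degree one. Obtain $v'$ from a uniform $v$ by flipping each coordinate independently with probability $3/4$. Then
$$\mathbb P[v\in\mathcal C_i,\ v'\notin\mathcal C_i]=\frac14\Big(1-\sum_T\big(-\tfrac12\big)^{|T|}\widehat g_i(T)^2\Big)\le\frac38-\frac3{32}\xi_i.$$
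Moreover,
$$\mathbb E|S(v)\setminus S(v')|\ge\mathbb E\big[|v\setminus v'|-|v\setminus S(v)|-|S(v')\setminus v'|\big]=K\big(\tfrac34-\beta_K\big).$$
Averaging (8) over these pairs gives $\frac34J-\frac3{32}\mathbb E_c\sum_i\xi_i\ge J\eta(\frac34-\beta_K)$. Hence $\mathbb E_c\sum_i\xi_i=O(\sqrt J)$.

Call slot $i$ *good* if $d_i+\xi_i\le J^{-1/4}$. The expected number of slots that are not good is $O(J^{3/4})$. So, with probability $1-O(J^{-1/8})$, the rule has $r\ge2J-J^{7/8}$ good slots. Fix such a rule.

The Friedgut–Kalai–Naor theorem [12] states that there is a constant $A$ with the following property. A $\pm1$-valued function on the uniform cube, with Fourier weight $\xi$ outside degree one, differs from a coordinate function or its negative on a set of measure at most $A\xi$.

Thus a good $\mathcal C_i$ is within $\delta\triangleq AJ^{-1/4}$ of $\{v:z_i\in v\}$ or of $\{v:z_i\notin v\}$, for some file $z_i$. In the second case, Properties 2 and 3 would give $d_i\ge\frac12-2\delta$, which is false for large $J$. So the first case holds, and the same properties give
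$$\mu\{z_i\in v,\ v\notin\mathcal C_i\}+\mu\{z_i\in v,\ v\in\mathcal C_i^\downarrow\}\le\delta.\tag{10}$$

*Step 2: fluctuations of the demand force a loss.* Let $r_z$ be the number of good slots with $z_i=z$. Define
$$G(v)\triangleq\sum_zr_z\big(\mathbb 1\{z\in v\}-\tfrac12\big),\qquad\sigma^2\triangleq\mathbb EG^2=\tfrac14\sum_zr_z^2,\qquad\tau\triangleq\sqrt\delta\,\sigma.$$
Let $h(v)$ be $\frac12-\frac{G(v)}{2\tau}$, clipped to $[0,1]$. This function is nonincreasing in $v$, and $0\le h(v-z)-h(v)\le r_z/(2\tau)$. With $\pi_i$ from Property 1, we have
$$\begin{aligned}\sum_id_i&\overset{(a)}\ge\sum_i\mathbb E\big[(\mathbb 1_{\mathcal C_i^\downarrow}+\mathbb 1_{\mathcal C_i}-1)h\big]\\&\overset{(b)}=\sum_i\mathbb E\big[\mathbb 1_{\mathcal C_i}(v)\,\big(h(\pi_i(v))-h(v)\big)\big]\\&\overset{(c)}\ge\sum_{i\text{ good}}\Big(\mathbb E\big[\mathbb 1\{z_i\in v\}\big(h(v-z_i)-h(v)\big)\big]-\frac{\delta r_{z_i}}{2\tau}\Big)\\&\overset{(d)}=\mathbb E[G(1-2h)]-\frac{2\delta\sigma^2}\tau\\&\overset{(e)}\ge\mathbb E|G|-3\sqrt\delta\,\sigma.\end{aligned}$$
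The steps are justified as follows.

- $(a)$ holds because $0\le h\le1$.
- $(b)$ holds because $\sum_i(\mathbb 1_{\mathcal C_i}-1)=-J=-\sum_i\mathbb 1_{\mathcal C_i}$.
- In $(c)$, every integrand of the previous line is nonnegative. By (10), outside a set of measure at most $\delta$, each $v\ni z_i$ lies in $\mathcal C_i$ and has $\pi_i(v)\subseteq v-z_i$.
- In $(d)$, the $i$-th expectation equals $\mathbb E[(1-2\cdot\mathbb 1\{z_i\in v\})h]$, and $\mathbb EG=0$.
- $(e)$ holds because $G(1-2h)\ge|G|-\tau$.

Since $G$ is a weighted sum of independent signs, $\mathbb EG^4\le3\sigma^4$. Hölder's inequality then gives $\sigma\le\sqrt3\,\mathbb E|G|$.

A sum of $r_z$ independent signs is the conditional mean of $r_z$ times a uniformly chosen one of them. By Jensen's inequality, $\mathbb E|G|$ is therefore at least the mean absolute deviation of a binomial variable with parameters $(r,\frac12)$. Since $r\sim2J$, this deviation is $(1-o(1))J\beta_J$.

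Hence $\sum_id_i\ge(1-o(1))J\beta_J$ with probability $1-o(1)$ over the rule. Substituting in (9) gives $1-\eta+\beta_K\ge(1-o(1))\beta_J$, uniformly in $K\ge J$. The last statement of the theorem follows because $\beta_K/\beta_J\to0$ when $K/J\to\infty$. ∎

## References

[1] A. Shekofteh and R. A. Chou, "K-out-of-N oblivious transfer over erasure channels: Capacity and reductions," arXiv:2611.21359, 2026.

[2] G. Brassard, C. Crépeau, and J.-M. Robert, "Information theoretic reductions among disclosure problems," in *Proc. IEEE FOCS*, 1986.

[3] Y. Dodis and S. Micali, "Lower bounds for oblivious transfer reductions," in *Proc. EUROCRYPT*, 1999.

[4] S. Wolf and J. Wullschleger, "New monotones and lower bounds in unconditional two-party computation," *IEEE Trans. Inf. Theory*, vol. 54, no. 6, 2008.

[5] S. Winkler and J. Wullschleger, "On the efficiency of classical and quantum secure function evaluation," arXiv:1205.5136.

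[6] V. M. Prabhakaran and M. M. Prabhakaran, "Assisted common information with an application to secure two-party sampling," *IEEE Trans. Inf. Theory*, vol. 60, no. 6, 2014.

[7] T. Tassa, "Generalized oblivious transfer by secret sharing," *Des. Codes Cryptogr.*, vol. 58, 2011.

[8] J. Edmonds, "Systems of distinct representatives and linear algebra," *J. Res. Nat. Bur. Standards*, vol. 71B, 1967.

[9] G. R. Blakley and C. Meadows, "Security of ramp schemes," in *Proc. CRYPTO*, 1984.

[10] L. Csirmaz, "The size of a share must be large," *J. Cryptology*, vol. 10, 1997.

[11] P. Frankl, "On the trace of finite sets," *J. Combin. Theory Ser. A*, vol. 34, 1983.

[12] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.
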